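# Gaussian Likelihoods Meet Non-Gaussian Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms with expressive priors, such as diffusion models, often treat the likelihood as Gaussian. We show that in $d$-dimensional linear contextual bandits the data can be made to fit this likelihood. Suppose that rewards have an unknown sub-exponential law with variance at most $\sigma^2$. We construct a randomized online filter whose outputs are, up to total variation $\delta$ over $n$ rounds, Gaussian rewards with the true means, provided that only the filter sees the raw rewards. The output variance is $(1+\varepsilon)\sigma^2$ in all but $d\,\mathrm{polylog}(nd/\delta)$ rounds, for fixed $\varepsilon$ and scale parameters. The linear dependence on $d$ is optimal. With i.i.d. contexts that allow every direction to be explored, every algorithm therefore keeps its Gaussian regret under every such reward law, up to the cost of a warm-up. Without the filter, Thompson sampling with the true prior and the true variance can have linear Bayes regret for $e^{\Omega(d)}$ rounds.

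## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, picks an action and collects a noisy reward. A good prior can shorten exploration considerably, and pre-trained diffusion models have been proposed as such priors [1, 2, 3]. Inference under them usually relies on a Gaussian likelihood. In particular, diffusion Thompson sampling (dTS) of Aouali [1] first replaces the likelihood by a Gaussian and leaves the prior intact. Its experiments suggest that the reward distribution may matter less than the prior. Its analysis assumes Gaussian rewards and leaves the non-Gaussian case open.

One might expect the central limit theorem to close this gap, but in high dimension it does not. We give a prior for which Thompson sampling with a Gaussian likelihood fails although the prior, the mean rewards and the noise variance are all correct. The failure survives a warm-up of order $d^2/\log n$ rounds.

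We therefore keep the Gaussian likelihood and change the data. Our *Gaussianizing filter* (GF) sits between the environment and the agent, and returns a pseudo-reward in each round. It requires linear means and known bounds on the variance, the tails and the parameter norm. It uses neither the prior nor the reward law. For every parameter and every agent that sees only pseudo-rewards, the interaction is within total variation $\delta$ of a linear-Gaussian bandit. The variance is inflated by $1+\varepsilon$, except in a number of rounds that is nearly linear in $d$. Gaussian regret guarantees then transfer to non-Gaussian rewards as a black box, including those for non-linear diffusion priors.

The closest results show that Gaussian approximations are harmless in local limits of fixed dimension [4, 5, 6], or for diffuse Gaussian priors [7]. To our knowledge, no earlier reduction covers unknown noise, adaptive designs and a near-linear number of samples. Appendix A discusses related work and credits the ideas that we use.

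## 2 Setting

In round $t\in[n]$, the agent sees a context $X_t$ and takes an action $A_t\in[K]$. The environment then draws a reward $Y_t$. Let $\varphi$ be a known feature map into $\mathbb R^d$, let $\varphi_t=\varphi(X_t,A_t)$, and let $\theta\in\mathbb R^d$ be unknown. We are given constants $\sigma>0$ and $M,D\ge\sigma$, and assume the following.

**(A1)** Given everything that precedes it, $Y_t$ has law $P(\cdot\mid X_t,A_t;\theta)$. The mean of $P(\cdot\mid x,a;\theta)$ is $\varphi(x,a)^\top\theta$.

**(A2)** Each $P(\cdot\mid x,a;\theta)$ has variance at most $\sigma^2$ and satisfies $\mathbb E\,e^{|Y|/M}\le2$.

**(A3)** $\|\varphi(x,a)\|\le1$ and $\|\theta\|\le D$.

**(A4)** $X_t$ is a function of $A_1,\dots,A_{t-1}$ and of a random seed that is independent of $\theta$ and of all other randomness.

The law $P$ is otherwise unknown, and its shape may change with $x$, $a$ and $\theta$. Assumption (A4) covers i.i.d. contexts, fixed sequences, and contexts that react to past actions.

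Only the filter sees $Y_t$. The agent receives a pseudo-reward $\tilde Y_t$, and acts on contexts, past actions, past pseudo-rewards and its own randomness. Its regret and Bayes regret are
$$
\mathcal R(n,\theta)=\mathbb E\Big[\sum_{t=1}^n\max_a\varphi(X_t,a)^\top\theta-\varphi_t^\top\theta\ \Big|\ \theta\Big],\qquad \mathcal{BR}(n)=\mathbb E\,\mathcal R(n,\theta).
$$

**Remark (per-action parameters).** The per-action model of [1], with linear means and contexts in $\mathbb R^{d_0}$, is the case $\varphi(x,a)=e_a\otimes x$ and $d=Kd_0$. The prior may couple the actions arbitrarily.

## 3 Gaussianizing filter

### 3.1 Algorithm

We divide $Y_t,\theta,M,D$ by $\sigma$, so that $\sigma=1$. The numerical parameters are listed in Section 3.3.

**Banks.** A *bank* is a triple $(S,C,W)$, where $S\in\mathbb R^d$ and $C,W$ are positive definite. It represents a vector $Z\sim\mathcal N(S,C)$ that is never drawn. We want $Z$ to have law $\mathcal N(W\theta,W)$ after averaging over everything that the bank keeps private. This is the law of the sufficient statistic in a unit-variance Gaussian regression with design matrix $W$. We call $C$ the *reserve*, since it is Gaussian noise that has not been drawn yet.

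**Withdrawal.** This operation produces an observation of $v^\top\theta$ with precision $\rho\le1$. It requires $\rho\|v\|_{W^{-1}}^2\le1/2$. Let
$$
h=W^{-1}v,\qquad \tau=1/\rho-v^\top h,\qquad g=Ch/(\tau+h^\top Ch).
$$
Return $z\sim\mathcal N(h^\top S,\ \tau+h^\top Ch)$ and update
$$
S\leftarrow S+g(z-h^\top S)-\rho zv,\qquad C\leftarrow C-gh^\top C,\qquad W\leftarrow W-\rho vv^\top. \tag{1}
$$

**Deposit.** This operation absorbs a reward $y$ with mean $\mu=v^\top\theta$. It also uses an *anchor* $y'$, ideally an independent draw from $\mathcal N(\mu,T^2)$, where $T$ is large. It requires $B^2\|v\|_{C^{-1}}^2\le1/2$. Draw $(U,Q)$ from $(y,y')$ as in Section 3.2 and update
$$
S\leftarrow S+Uv,\qquad C\leftarrow C+(1-Q)vv^\top,\qquad W\leftarrow W+vv^\top. \tag{2}
$$

If either requirement fails, the bank stops and answers all remaining withdrawals with $0$.

**Hierarchy of banks.** GF runs banks $0,\dots,J$. Bank $0$ serves the agent. Bank $j+1$ works at twice the noise scale of bank $j$ and supplies its anchors. At the scale of bank $J$, the signal is so weak that pure noise can serve as an anchor.

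> **Algorithm 1** (GF: Gaussianizing filter)
>
> Set $V_1=\nu I$. Start bank $j$ at $S=0$ and $C=W=\nu I/s_j^2$. For $t=1,\dots,n$:
>
> 1. Receive $\varphi_t$. Set $\omega_t=\min\{1,\sqrt\eta/\|\varphi_t\|_{V_t^{-1}}\}$ and $V_{t+1}=V_t+\omega_t^2\varphi_t\varphi_t^\top$.
> 2. Draw an independent index $I_t$ with $\mathbb P(I_t=j)=w_j$.
> 3. From each bank $j$, withdraw $z_{t,j}$ with $v=\omega_t\varphi_t/s_j$ and $\rho=\rho_j$. Draw $z_{t,J+1}\sim\mathcal N(0,T^2/4)$.
> 4. In bank $j=I_t$, deposit $y=\omega_tY_t/s_j$ with that bank's $v$ and the anchor $y'=2z_{t,j+1}$.
> 5. Return $\tilde Y_t=s_0z_{t,0}/\omega_t$.

### 3.2 Likelihood correction

The pair $(U,Q)$ has two goals. First, $U$ plus Gaussian noise of variance $B^2-Q$ should have law $\mathcal N(\mu,B^2)$. Second, the variance $Q$ charged to the reserve should on average barely exceed $\operatorname{Var}(y)$. Let $Q_0=y^2+T^2-y'^2$ and
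$$
k(u)=\mathcal N(u;\,y,\,B^2-Q_0),\qquad
\tilde k(u)=\mathcal N(u;\,y',\,B^2-T^2)+(y-y')\frac{u}{B^2}\,\mathcal N(u;\,0,\,B^2).
$$
The signed density $\tilde k$ averages exactly to $\mathcal N(\cdot\,;\mu,B^2)$, whatever the law of $y$. The density $k$ agrees with $\tilde k$ to second order in $1/B$, so a rare correction can cover the difference. The rule is as follows.

- If $\max\{|y|,|y'|\}>R$, set $(U,Q)=(0,0)$.
- Otherwise, with probability $1-q$, set $(U,Q)=(y,Q_0)$.
- In the remaining case, set $Q=B^2$ and draw $U$ from the density proportional to $\tilde k-(1-q)k$ on $[-\lambda B,\lambda B]$.

### 3.3 Parameters

For $\varepsilon,\delta\in(0,1]$, let $\Lambda=\log(3ndMD/(\varepsilon\delta))$ and
$$
\begin{aligned}
&\gamma=\varepsilon/6,\quad J=\lceil\log_2(4nM/\delta)\rceil,\quad \delta_1=\delta/(4J+4),\quad p=\lceil\log_2(6nd/\delta_1)\rceil,\\
&w_0=1-\gamma,\quad w_j=\gamma/J\ \ (j\ge1),\quad \rho_j=(1-\gamma)w_j,\quad s_j=2^j\sqrt{(1+\varepsilon)\rho_0},\quad T=2/\sqrt{\rho_1},\\
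&\lambda=c_0\sqrt\Lambda,\quad R=\lambda^2M+\lambda T,\quad B=2^{11}\lambda^3R^3/\gamma,\quad q=(8\lambda R/B)^3=\gamma/(4B^2),\\
&\eta=\gamma^3/(256JpB^2),\quad \nu=(\delta_1/D)^2,\quad \zeta=e^{-\lambda^2/4}.
\end{aligned}
$$
Here $c_0\ge2$ is an absolute constant large enough that
$$
10\zeta\le q,\qquad 6n\zeta\le\delta_1. \tag{3}
$$
It exists because $1/q$ and $n/\delta_1$ are at most $(c_0e^\Lambda)^{O(1)}$, while $\zeta=e^{-c_0^2\Lambda/4}$ and $\Lambda\ge1$.

## 4 Informal theoretical insights

We summarize the guarantees under (A1)–(A4). Formal statements are in Appendix B and proofs are in Appendix C. Here $\tilde{\mathcal O}$ hides logarithms and polynomial factors in $1/\varepsilon$ and $M/\sigma$.

**The likelihood becomes Gaussian.** Up to total variation $\delta$, the agent faces
$$
\tilde Y_t\sim\mathcal N(\varphi_t^\top\theta,\ \sigma_t^2),\qquad \sigma_t^2=(1+\varepsilon)\sigma^2/\omega_t^2,
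$$
and $\omega_t=1$ in all but $\tilde{\mathcal O}(d)$ rounds (Theorem 1). In this Gaussian experiment, the likelihood is exactly Gaussian in $\theta$. Its precision is $\sum_t\varphi_t\varphi_t^\top/\sigma_t^2$ and its linear term is $\sum_t\varphi_t\tilde Y_t/\sigma_t^2$. These are the two statistics that dTS takes as input.

**Regret transfers.** Any Gaussian Bayes regret bound that holds for all context processes in (A4) survives at the cost of $\tilde{\mathcal O}(d)$ rounds (Corollary 2). More is true if contexts are i.i.d. and some exploration policy has $\mathbb E\,\varphi\varphi^\top\succeq I/\kappa$. After $\tilde{\mathcal O}(\kappa)$ warm-up rounds, every algorithm keeps its Gaussian regret *on each instance* (Corollary 3). This includes the Bayes-optimal algorithm of any prior. In the per-action model with contexts uniform on $[-1,1]^{d_0}/\sqrt{d_0}$, uniform exploration gives $\kappa=3Kd_0$.

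**Technical contributions.** The first obstacle is that the law of any function of one binary reward is affine in its mean, whereas a Gaussian density is not. Anchors supply the missing non-linear terms, and the hierarchy produces anchors without any Gaussian input. The second is that correcting one reward needs much more Gaussian smoothing than we can afford to add. The reserve lends this smoothing and is charged only about $\operatorname{Var}(y)$ on average. The third is that the reserve must stay large in every direction under adaptive features. Withdrawals preserve $C^{-1}-W^{-1}$, which lets a trace potential control it.

**Limitations.** Means must be linear. Binary rewards with linear means are covered, but the logistic link is not. GF does not sample the posterior, so it does not address the diffusion approximation of [1]. That task is cryptographically hard in general [8]. Contexts may not react to raw rewards. Finally, the hidden factors are large. We make no claim that our parameter values are practical, and we report no experiments.

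### 4.1 Discussion

**Computational cost.** Each bank performs a constant number of rank-one updates per round. Hence GF needs $\mathcal O(d^2\Lambda)$ memory and expected arithmetic operations per round. In the per-action model all matrices are block diagonal, so the time is $\mathcal O(d_0^2\Lambda)$ and the memory is $\mathcal O(Kd_0^2\Lambda)$.

**Statistical cost.** Any filter whose output variances are set by the features needs $d-\mathcal O(1)$ exceptional rounds, and none can push the variance factor below $1$ (Proposition 4). Relying on the central limit theorem is polynomially worse: with skewed noise, a warm-up of order $d^2/\log n$ can still leave Thompson sampling with regret $\Omega(n/\sqrt d)$ (Proposition 5).

## 5 Conclusion

In linear contextual bandits, sub-exponential rewards can be converted online into Gaussian rewards whose variance is nearly the assumed bound, outside $\tilde{\mathcal O}(d)$ rounds. The conversion ignores the prior, so it can be combined with any pre-trained one. Extending it to non-linear links and reducing the logarithmic factors are open problems.

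# Supplementary materials

## A Extended related work

**Thompson sampling with a wrong likelihood.** Standard Bayes regret bounds assume that the posterior uses the true noise law [9, 10]. Hamidi and Bayati [11] show that a mismatched Gaussian prior or noise level can cause linear regret for $e^{\Omega(d)}$ rounds. Proposition 5 adapts their idea of exchanging the prior and the noise, but keeps the prior and the variance correct. Inflated or optimistic posteriors give worst-case guarantees under sub-Gaussian noise [12, 13], but they do not preserve the regret of a given algorithm. Rounding bounded rewards to bits [14] gives a known likelihood, which is not Gaussian and whose variance is set by the reward range.

**Gaussian limits of experiments.** Local limits show that Gaussian models describe bandit experiments in fixed dimension [4, 5, 6]. Asymptotic equivalence gives Gaussian approximations to regression with a known noise family and a smooth regression function [15]. Theorem 1 is a finite-sample, one-sided comparison of this kind for unknown noise and adaptive linear designs.

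**Simulation techniques.** Signed kernels followed by rejection sampling are used in [16] to convert between specified noise models. Splitting a Gaussian statistic is classical, and [17] simulates bandit rewards from Gaussian data. Subtracting estimated noise covariance from injected Gaussian noise appears in stochastic-gradient sampling [18]. Our weights $\omega_t$ follow uncertainty-weighted regression [19], and our trace-power potential is in the style of [20].

## B Formal theory

In the original units, let
$$
\Lambda=\log\frac{3ndMD}{\sigma^2\varepsilon\delta},\qquad \Gamma=\Big(\frac M\sigma\Big)^6\frac{\Lambda^{12}}{\varepsilon^8}.
$$
We write $c$ for absolute constants. The *Gaussian bandit* has the same means as ours and noise $\mathcal N(0,(1+\varepsilon)\sigma^2)$.

**Theorem 1.** *Assume (A1)–(A4), and let $\varepsilon,\delta\in(0,1]$. For every agent, the law of $(X_t,A_t,\tilde Y_t)_{t\le n}$ under Algorithm 1 is within total variation $\delta$ of its law when, given the past and $(X_t,A_t)$,*
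$$
\tilde Y_t\sim\mathcal N\big(\varphi_t^\top\theta,\ (1+\varepsilon)\sigma^2/\omega_t^2\big).
$$
*The weight $\omega_t\in(0,1]$ is a function of $\varphi_1,\dots,\varphi_t$. On every run, it is smaller than $1$ in at most $cd\Gamma$ rounds.*

Diffusion priors have unbounded support. We therefore let $\Theta_0$ be a set of parameters for which (A1)–(A3) hold, and put $E_0=2n\,\mathbb E[\|\theta\|\mathbf 1\{\theta\notin\Theta_0\}]$. This term is zero if the prior is supported on $\Theta_0$.

**Corollary 2 (Arbitrary contexts).** *Fix a prior. Suppose that an algorithm $\mathcal A$ has Bayes regret at most $\bar{\mathcal R}$ in $n$ rounds of the Gaussian bandit, for every context process in (A4). Then a wrapper around $\mathcal A$ and GF, which does not know $P$, has*
$$
\mathcal{BR}(n)\le\bar{\mathcal R}+cM(d\Gamma+n\delta)+E_0
$$
*for every such context process.*

**Corollary 3 (Every instance).** *Assume (A1)–(A3) and i.i.d. contexts. Suppose that a known policy satisfies $\mathbb E[\varphi(X,A)\varphi(X,A)^\top]\succeq I/\kappa$ for a known $\kappa$. For every algorithm $\mathcal A$, a wrapper around $\mathcal A$ and GF, which does not know $P$, has*
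$$
\mathcal R(n,\theta)\le\mathcal R^{\mathrm{Gauss}}_{\mathcal A}(n,\theta)+cM(\kappa\Gamma+n\delta).
$$
*Thus, for every prior, any Bayes regret attainable in the Gaussian bandit is attainable under all these reward laws at once, up to $cM(\kappa\Gamma+n\delta)+E_0$.*

**Proposition 4 (Optimality).** *Let $\sigma=1$, $M=4$ and $D=\sqrt d$. Consider any filter whose outputs, under (A1)–(A4), are within total variation $\delta$ of Gaussian rewards with the true means and with variances determined by the features.*

*(i) If $\delta\le1/4$, then on the features $e_1,\dots,e_d$ at least $d-256$ variances exceed $2$.*

*(ii) Let $d=1$, $\varphi_t=1$, $n\to\infty$ and $\delta\to0$. If all but $o(n)$ variances are at most a constant $r$, then $r\ge1$.*

**Proposition 5 (Failure without the filter).** *Let the noise be additive, i.i.d. and bounded, with mean $0$, variance $1$ and non-zero third moment. There is $c_1>0$, depending only on its law, such that the following holds for all $d,m\ge1$. There are a prior on $\mathbb R^{d+1}$ and a fixed context sequence with $K=2$ whose first $m(d+1)$ rounds measure each coordinate $m$ times. Thompson sampling with the true prior and likelihood $\mathcal N(\varphi^\top\theta,1)$ has Bayes regret at least $n/(4\sqrt m)$ in the next $n$ rounds, for every $n\le e^{c_1d/m}/100$.*

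## C Proofs

### C.1 Sketch of the proof

We take $\sigma=1$ and write $\xi$ for a fresh standard normal variable. The first lemma describes a withdrawal in terms of the undrawn vector $Z$.

**Lemma 1 (Withdrawal).** *Consider the random map*
$$
z=h^\top Z+\sqrt\tau\,\xi,\qquad Z'=Z-\rho zv, \tag{4}
$$
*and let $(S',C',W')$ be the result of (1).*

*(a) If $Z\sim\mathcal N(S,C)$, then $z$ has the law used in (1), and $Z'\mid z\sim\mathcal N(S',C')$.*

*(b) If $Z\sim\mathcal N(W\theta,W)$, then $z\sim\mathcal N(v^\top\theta,1/\rho)$ and $Z'\sim\mathcal N(W'\theta,W')$ are independent.*

*(c) For each $i$, the $i$-th largest eigenvalue of $C'^{-1}W'$ is at most the maximum of $1$ and that of $C^{-1}W$.*

The second shows that the correction meets both of its goals.

**Lemma 2 (Correction).** *Let $y$ have mean $\mu$, variance at most $1-\gamma$ and $\mathbb Ee^{|y|/M}\le2$. Let $y'\sim\mathcal N(\mu,T^2)$ be independent of $y$. Then $(U,Q)$ is well defined, can be drawn in constant expected time, and has $Q\le B^2$. Moreover:*

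*(a) $U+\sqrt{B^2-Q}\,\xi$ is within total variation $6\zeta$ of $\mathcal N(\mu,B^2)$.*

*(b) $b=1-Q$ satisfies $|b|\le B^2$, $\mathbb Eb\ge\gamma/2$ and $\mathbb Eb^2\le\gamma B^2/2$.*

The third keeps one random matrix comparable to another under adaptive updates.

**Lemma 3 (Matrix comparison).** *Let $\alpha\in(0,1]$, $L\ge1$, and let $p\ge2$ be an integer. Let $(F_t,G_t)_{t\le n+1}$ be adapted pairs of positive definite $d\times d$ matrices with $F_1=G_1$. In round $t$, the pair is first replaced by a positive definite pair $(F,G)$. Each ordered eigenvalue of $F^{-1}G$ is at most the maximum of $1$ and that of $F_t^{-1}G_t$. Then*
$$
G_{t+1}=G+vv^\top,\qquad F_{t+1}=F+b\,vv^\top,
$$
*where $\|v\|_{G^{-1}}^2\le\alpha/(16pL)$. If $v\neq0$, suppose that $|b|\le L$, $\mathbb Eb\ge\alpha$ and $\mathbb Eb^2\le\alpha L$, conditionally on the past and $(F,G,v)$. Then $F_t\succeq\alpha G_t/4$ for all $t$, with probability at least $1-3nd\,2^{-p}$.*

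Together, these lemmas show that one bank works if its anchors do. A *client* of bank $j$ is any process that chooses, from its history and fresh randomness, a feature and a reward law satisfying (A1)–(A3). It then sees $I_t$ and $z_{t,j}$. It never sees the rewards and anchors deposited in bank $j$. We call an answer $z_{t,j}$ *ideal* if it is a fresh draw from $\mathcal N(v^\top\theta,1/\rho_j)$.

**Lemma 4 (One bank).** *Suppose that the anchors of bank $j$ are fresh draws from $\mathcal N(v^\top\theta,T^2)$. Then the history of any client is within total variation $3\delta_1$ of its history under ideal answers.*

Theorem 1 follows by replacing the banks with ideal answers one at a time, from $J$ down to $0$.

### C.2 Proof of Lemma 1

Part (a) is the formula for conditioning a Gaussian vector on a noisy linear observation.

For (b), $z$ has mean $v^\top\theta$ and variance $h^\top Wh+\tau=1/\rho$. Also $\operatorname{Cov}(Z,z)=Wh=v$, so $\operatorname{Cov}(Z',z)=0$. The pair is jointly Gaussian and therefore independent. Since $Z=Z'+\rho zv$, the mean and covariance of $Z'$ are $W'\theta$ and $W'$.

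For (c), the Sherman–Morrison formula gives
$$
C'^{-1}=C^{-1}+hh^\top/\tau,\qquad W'^{-1}=W^{-1}+hh^\top/\tau.
$$
Thus $\Pi=C^{-1}-W^{-1}$ is unchanged. The eigenvalues of $C^{-1}W-I=\Pi W$ are the Courant–Fischer values of the quotient $x^\top\Pi x/x^\top W^{-1}x$. The withdrawal can only increase the denominator. Hence, for each $x$, the new quotient is at most the maximum of $0$ and the old one. This proves (c). ∎

### C.3 Proof of Lemma 2

Call $(y,y')$ *good* if $|y|,|y'|\le R$, and *bad* otherwise. Jensen's inequality gives $|\mu|\le M$. Therefore
$$
\mathbb P(\text{bad})\le2e^{-\lambda^2}+2e^{-\lambda^2/2}\le4\zeta^2.
$$

**(I) Positivity.** Fix a good pair, so that $|Q_0|\le2R^2$. Fix $x=u/B$ with $|x|\le\lambda$. For real $|m|\le R$ and $|s|\le2R^2$, and complex $|r|\le1/(4\lambda)$, define
$$
\Phi_{m,s}(r)=(1-\beta)^{-1/2}\exp\Big(\frac{2\alpha x-\alpha^2-\beta x^2}{2(1-\beta)}\Big),\qquad \alpha=\frac{rm}{R},\quad\beta=\frac{r^2s}{R^2}.
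$$
At $r=R/B$, this equals $\mathcal N(u;m,B^2-s)/\mathcal N(u;0,B^2)$.

On the disc, $|\alpha|\le1/(4\lambda)$ and $|\beta|\le1/(8\lambda^2)$. So the exponent has modulus at most $(11/16)/(7/4)<0.4$. It follows that $|\Phi_{m,s}|\le1.6$, and that $\Phi_{m,s}\ge1/2$ for real $r$. Expanding at zero,
$$
\Phi_{m,s}(r)=1+\frac{mx}{R}\,r+\frac{(m^2-s)(x^2-1)}{2R^2}\,r^2+O(r^3).
$$
Since $y'^2-T^2=y^2-Q_0$, the analytic function
$$
\Delta(r)=\Phi_{y',T^2}(r)+r(y-y')x/R-\Phi_{y,Q_0}(r)
$$
is $O(r^3)$ at zero. It is bounded by $4$ on the disc, so the Schwarz lemma gives $|\Delta(r)|\le4(4\lambda|r|)^3$. Taking $r=R/B$ yields
$$
|\tilde k-k|\le8(4\lambda R/B)^3k=qk\qquad\text{on }[-\lambda B,\lambda B].
$$
Thus $f=\tilde k-(1-q)k$ satisfies $0\le f\le2qk$ on this interval.

**(II) Tails.** We have $\int_{\mathbb R}f=q$. The two shifted Gaussians in $f$ have means at most $B/8$ in absolute value and variances at most $33B^2/32$. Each therefore puts mass at most $2\zeta$ outside the interval. The remaining term has absolute integral at most $(4R/B)e^{-\lambda^2/2}\le\zeta$ there. Hence
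$$
\int_{|u|>\lambda B}|f|\le5\zeta.
$$
By (3), the mass of $f$ on the interval is at least $q/2$. So the correction is well defined. Rejection sampling from $k$ accepts with probability at least $1/4$ per trial.

**(III) Part (a).** Given a good pair, $U+\sqrt{B^2-Q}\,\xi$ has density $(1-q)k+q\bar f$, where $\bar f$ is the normalized restriction of $f$ to the interval. By (II), this is within $10\zeta$ of $\tilde k=(1-q)k+f$ in $L^1$.

Given a bad pair, the $L^1$ distance from $\tilde k$ is at most $2+|y-y'|/B$. By Cauchy–Schwarz, bad pairs contribute at most
$$
8\zeta^2+2\zeta\sqrt{1+T^2}/B\le2\zeta.
$$
Finally, $\mathbb E\tilde k=\mathcal N(\cdot\,;\mu,B^2)$, by Gaussian convolution and $\mathbb E(y-y')=0$. The total $L^1$ error is at most $12\zeta$, which proves (a).

**(IV) Part (b).** We have $\mathbb EQ_0=\operatorname{Var}(y)$, $-Q_0\le y'^2$ and $\mathbb Ey'^4\le3R^4$. By Cauchy–Schwarz,
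$$
\mathbb E[Q_0\mathbf 1_{\text{good}}]\le\operatorname{Var}(y)+\mathbb E[y'^2\mathbf 1_{\text{bad}}]\le1-\gamma+4R^2\zeta.
$$
By (3), $4R^2\zeta\le\gamma/4$. Adding $qB^2=\gamma/4$ gives $\mathbb EQ\le1-\gamma/2$. The bound $|b|\le B^2$ is immediate, and
$$
\mathbb Eb^2\le(1+2R^2)^2+qB^4\le\gamma B^2/2. \qquad∎
$$

### C.4 Proof of Lemma 3

Let $\Psi_t=\operatorname{tr}[(F_t^{-1}G_t)^p]$, and let $t_*$ be the first index at which $F_t\succeq\alpha G_t/4$ fails. Fix a round $t<t_*$. After the preliminary replacement,
$$
F\succeq\alpha G/4,\qquad \operatorname{tr}[(F^{-1}G)^p]\le\Psi_t+d.
$$
If $v=0$, this bounds $\Psi_{t+1}$. Otherwise, let
$$
z=F^{-1/2}v,\qquad A=F^{-1/2}G_{t+1}F^{-1/2},\qquad \Xi=(I+bzz^\top)^{-1}.
$$
Then $\|z\|^2\le1/(4pL)$, and $F_{t+1}^{-1}G_{t+1}$ is similar to $\Xi^{1/2}A\,\Xi^{1/2}$.

The Araki–Lieb–Thirring inequality [21] states that $\operatorname{tr}[(\Xi^{1/2}A\,\Xi^{1/2})^p]\le\operatorname{tr}[\Xi^pA^p]$ for positive definite matrices and $p\ge1$. Therefore
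$$
\Psi_{t+1}\le\operatorname{tr}A^p+\frac{(1+b\|z\|^2)^{-p}-1}{\|z\|^2}\,z^\top A^pz.
$$
For $|u|\le1/(4p)$, Taylor's theorem gives $(1+u)^{-p}\le1-pu+2p^2u^2$. Also $2p\|z\|^2\,\mathbb Eb^2\le\alpha/2$. Averaging over $b$, we get
$$
\mathbb E_b\Psi_{t+1}\le\operatorname{tr}A^p-\frac{p\alpha}2\,z^\top A^pz.
$$
The map $A\mapsto\operatorname{tr}A^p$ is convex, so
$$
\operatorname{tr}A^p\le\operatorname{tr}[(A-zz^\top)^p]+p\,z^\top A^{p-1}z\le\Psi_t+d+p\,z^\top A^{p-1}z.
$$
For $x\ge0$, we have $x^{p-1}-\alpha x^p/2\le(2/\alpha)^{p}$. Since $p\|z\|^2\le1$,
$$
\mathbb E_b\Psi_{t+1}\le\Psi_t+d+(2/\alpha)^p.
$$
Summing from $\Psi_1=d$ gives $\mathbb E\Psi_{t_*\wedge(n+1)}\le3nd(2/\alpha)^p$. If $t_*\le n+1$, then $\Psi_{t_*}\ge(4/\alpha)^p$. Markov's inequality concludes the proof. ∎

### C.5 Proof of Lemma 4

Write $V$ for $V_t/s_j^2$. Then $V$ grows by $vv^\top$ in each round, $\|v\|_{V^{-1}}^2\le\eta$, and initially $V=W=C$. Since $\omega_t\le1$ and
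$$
s_j^2\ge(1+\varepsilon)(1-\gamma)^2\ge1/(1-\gamma),
$$
each deposited pair $(y,y')$ satisfies the assumptions of Lemma 2 with $\mu=v^\top\theta$, conditionally on the whole past.

**(I) The bank rarely stops.** Let $\alpha_1=\gamma w_j\ge\gamma^2/J$ and $\alpha_2=\gamma/2$. Consider a round that starts with
$$
W\succeq\alpha_1V/4,\qquad C\succeq\alpha_2W/4. \tag{5}
$$
Then $\|v\|_{W^{-1}}^2\le4\eta/\alpha_1\le1/2$. So the withdrawal is allowed, and it leaves $W'\succeq W/2$. By Lemma 1(c), $C'\succeq\alpha_2W'/4$. Hence
$$
\|v\|_{W'^{-1}}^2\le\frac{8\eta}{\alpha_1}\le\frac{\alpha_2}{16pB^2},\qquad \|v\|_{C'^{-1}}^2\le\frac1{4pB^2}. \tag{6}
$$
A deposit is therefore allowed too, and it leaves a reserve of at least $C'/2$.

Freeze all matrices when (5) first fails, and apply Lemma 3 twice.

- For $(F,G)=(W,V)$, make no preliminary replacement and take $b=\mathbf 1\{I_t=j\}-\rho_j$. Then $\mathbb Eb=\alpha_1$ and $\mathbb Eb^2\le w_j$. The lemma applies with $L=1/\gamma$, since $\eta\le\alpha_1\gamma/(16p)$.
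- For $(F,G)=(C,W)$, the preliminary replacement is the withdrawal. The update has vector $v\mathbf 1\{I_t=j\}$ and $b=1-Q$. By Lemma 1(c), Lemma 2(b) and (6), the lemma applies with $\alpha_2$ and $L=B^2$.

Thus the bank stops with probability at most $6nd\,2^{-p}\le\delta_1$.

**(II) An assisted bank.** For the analysis, let the bank use $\theta$ instead of stopping. If a deposit is not allowed, it performs (2) with $(U,Q)=(\mu,0)$. If a withdrawal is not allowed, it freezes its state and switches permanently to ideal answers. This switch is determined by the client's history $H$, because $W$ and $v$ are. By (I), assistance changes the law of $H$ by at most $\delta_1$.

**(III) A reference chain.** Consider a second process that holds an actual vector $Z$, initially $\mathcal N(W\theta,W)$. It interacts with the same client, withdraws by (4), and deposits by adding $v(\mu+\xi)$ to $Z$. It makes the same switch as the assisted bank.

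Until the switch, $Z\mid H\sim\mathcal N(W\theta,W)$. Indeed, client moves depend only on $H$ and fresh randomness, withdrawals preserve this law by Lemma 1(b), and deposits preserve it by Gaussian addition. By Lemma 1(b) again, all answers of this chain are ideal.

**(IV) Comparison.** At any moment of the assisted process, consider the law of $(H,Z)$, where $Z\sim\mathcal N(S,C)$ given $(H,S,C)$. Initially, it is within $\|\theta\|_W\le\sqrt\nu D=\delta_1$ of the reference law.

A client move transforms this law by exactly the reference Markov kernel. So does a withdrawal, by Lemma 1(a). So does a deposit with $(U,Q)=(\mu,0)$.

It remains to consider an allowed deposit, which does not change $H$. Condition on $(H,S,C)$. The matrix $C+(1-B^2)vv^\top$ is positive definite, so the new vector $Z$ has the law of
$$
S+\mathcal N\big(0,\ C+(1-B^2)vv^\top\big)+v\big(U+\sqrt{B^2-Q}\,\xi\big),
$$
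with independent summands. By Lemma 2(a), this is within $6\zeta$ of $\mathcal N(S+\mu v,\ C+vv^\top)$. The latter is exactly the result of applying the reference deposit to $\mathcal N(S,C)$.

Markov kernels do not increase total variation, so these errors add. The final laws differ by at most $\delta_1+6n\zeta\le2\delta_1$. Together with (II), this proves the lemma. ∎

### C.6 Proof of Theorem 1

The anchors of bank $J$ have law $\mathcal N(0,T^2)$, and its means satisfy $|v^\top\theta|\le M2^{-J}$. Replacing these anchors by fresh draws from $\mathcal N(v^\top\theta,T^2)$ changes the law of the run by at most $nM2^{-J}\le\delta/4$.

We now proceed for $j=J,\dots,0$. Suppose that the banks with index above $j$ have been removed, and that bank $j$ has fresh anchors with the correct law. Group together the agent, the context process, the banks with index below $j$, and the rewards deposited in those banks. Each reward enters only one bank, and by (A1) and (A4) it influences nothing else directly. So this group is a client of bank $j$.

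By Lemma 4, replacing bank $j$ by ideal answers costs at most $3\delta_1$. For $j\ge1$, twice an ideal answer has law
$$
\mathcal N\big(\omega_t\varphi_t^\top\theta/s_{j-1},\ 4/\rho_j\big),\qquad 4/\rho_j=T^2.
$$
This is the correct anchor law for bank $j-1$, so the induction continues.

At the end, $\tilde Y_t=s_0z_{t,0}/\omega_t$ is a fresh Gaussian with mean $\varphi_t^\top\theta$ and variance $s_0^2/(\rho_0\omega_t^2)=(1+\varepsilon)/\omega_t^2$. The total error is at most $\delta/4+3(J+1)\delta_1=\delta$.

Each round with $\omega_t<1$ multiplies $\det V_t$ by $1+\eta$. Since $\det V_{n+1}/\det V_1\le(1+n/\nu)^d$, there are at most $2d\log(1+n/\nu)/\eta$ such rounds. Finally, $J$, $p$, $\lambda^2$ and $\log(1+n/\nu)$ are $\mathcal O(\Lambda)$, and
$$
R=\mathcal O(M\Lambda\varepsilon^{-1/2}),\qquad B^2=\mathcal O(M^6\Lambda^9\varepsilon^{-5}),\qquad 1/\eta=\mathcal O(M^6\Lambda^{11}\varepsilon^{-8}).
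$$
This gives the bound $cd\Gamma$. ∎

### C.7 Proofs of Corollaries 2 and 3

For $\theta\in\Theta_0$, each round costs at most $2M$. By Theorem 1, we may pass to exactly Gaussian pseudo-rewards at a cost of $2Mn\delta$. Parameters outside $\Theta_0$ contribute at most $E_0$ to the Bayes regret.

**Corollary 2.** If some action has $\|\varphi(X_t,a)\|_{V_t^{-1}}^2>\eta$, the wrapper plays it and hides the round from $\mathcal A$. Such rounds have $\omega_t<1$, so there are at most $cd\Gamma$ of them. In any other round, the wrapper plays the action of $\mathcal A$ and gives it $\tilde Y_t$, for which $\omega_t=1$.

The contexts shown to $\mathcal A$ are functions of its own past actions and the seed. They therefore satisfy (A4), and we may extend them arbitrarily to length $n$. Regret increments are non-negative, so these rounds contribute at most $\bar{\mathcal R}$. ∎

**Corollary 3.** The wrapper first runs the exploration policy for $\lceil\log_2(1/(\nu\eta))\rceil$ blocks of $\lceil2\kappa/\eta\rceil$ rounds. This takes at most $c\kappa\Gamma$ rounds. If it exceeds $n$, the claim is trivial.

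We use the matrix Chernoff bound [22]. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$, whose mean has smallest eigenvalue $\ell$. Then the sum has smallest eigenvalue at least $\ell/2$, except with probability $de^{-\ell/8}$. Hence every block has $\sum_t\varphi_t\varphi_t^\top\succeq I/\eta$, except with total probability $nd\,e^{-1/(4\eta)}\le\delta$.

Suppose that such a block starts with $V_t\succeq xI$, where $x\le1/\eta$. Then $\omega_t^2\ge\eta x$ throughout, so the block ends with $V_t\succeq2xI$. After the warm-up, $V_t\succeq I/\eta$, and all later weights equal $1$.

The wrapper then starts $\mathcal A$ and gives it the pseudo-rewards. The remaining contexts are i.i.d. and independent of the warm-up, so $\mathcal A$ faces the Gaussian bandit. A failed warm-up adds at most $2Mn\delta$. ∎

### C.8 Proof of Proposition 4

(i) Use rewards in $\{-1,1\}$. The raw data have the same law under $\theta=0$ and under $\theta$ uniform on $\{-1,1\}^d$. So the two corresponding laws of Gaussian outputs are within total variation $2\delta\le1/2$.

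Suppose that $\ell$ rounds have variance $\sigma_t^2\le2$. The average of $\tilde Y_t^2-\sigma_t^2$ over them has mean $0$ in the first case and $1$ in the second. Its variance is at most $16/\ell$ in both. By Chebyshev's inequality, the total variation is at least $1-128/\ell$. Thus $\ell\le256$.

(ii) Use $\mathcal N(0,1)$ noise and compare $\theta=0$ with $\theta=n^{-1/2}$. The raw data are at total variation $\mathbb P(|\xi|\le1/2)$. The outputs are at total variation at least $\mathbb P(|\xi|\le1/(2\sqrt r))-o(1)$. A filter cannot increase total variation, so $r\ge1$. ∎

### C.9 Proof of Proposition 5

Let $P_m$ be the law of a sum of $m$ noise variables divided by $\sqrt m$. Draw a fair sign $s$ and set $\theta_0=s/\sqrt m$. Let $\sqrt m\,\theta_1,\dots,\sqrt m\,\theta_d$ be i.i.d., with law $\mathcal N(0,1)$ if $s=1$ and law $P_m$ if $s=-1$.

During the warm-up, both actions have feature $e_i$ for $m$ rounds, for each $i=0,\dots,d$. Afterwards, their features are $0$ and $e_0$. Let $z_i$ be $\sqrt m$ times the average warm-up reward of coordinate $i$. Let $g_+$ and $g_-$ be the densities of $\mathcal N(0,2)$ and $P_m*\mathcal N(0,1)$. The algorithm's posterior odds in favour of $s=1$ are
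$$
O=e^{2z_0}\prod_{i=1}^d\frac{g_+(z_i)}{g_-(z_i)}.
$$
When $s=1$, however, $z_1,\dots,z_d$ are in fact i.i.d. with density $g_-$.

Let $\beta=\int\sqrt{g_+g_-}$, and let $m_3$ be the third moment of the noise. The third moments of $g_-$ and $g_+$ differ by $m_3/\sqrt m$. By Cauchy–Schwarz,
$$
\frac{m_3^2}{m}\le\int(\sqrt{g_-}-\sqrt{g_+})^2\int z^6(\sqrt{g_-}+\sqrt{g_+})^2\le4(1-\beta)\int z^6(g_-+g_+).
$$
The last integral is bounded uniformly in $m$, because the noise is bounded. Hence $\beta\le e^{-c_1/m}$ for some $c_1>0$.

Condition on $s=1$. Then $z_0$ has mean $1$ and variance $1$, and is independent of the other $z_i$. So $\mathbb P(z_0\le3)\ge3/4$. Playing the zero feature leaves the posterior unchanged. Until $e_0$ is first played, each round plays it with probability $O/(1+O)\le\sqrt O$. Therefore
$$
\mathbb P(z_0\le3\text{ and }e_0\text{ is played in the next }n\text{ rounds})\le ne^3\beta^d\le1/4.
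$$
With conditional probability at least $1/2$, the algorithm never plays $e_0$ and loses $1/\sqrt m$ in every round. Since $\mathbb P(s=1)=1/2$, its Bayes regret is at least $n/(4\sqrt m)$. ∎
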